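# On the operational meaning of conditional Sibson's α-Mutual Information for sources with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an i.i.d. source, conditional Sibson's α-Mutual Information is known to give the convex biconjugate of the error exponent of a composite test for Markovity. We study this test on finite alphabets when the source has memory and the unknown factor of the alternative is an arbitrary law on blocks. For quasi-Bernoulli sources, which include hidden Markov sources with positive transition matrices, we find the error exponent itself and the strong converse exponent. For these sources we also determine the optimal error (or success) probability up to constant factors, at every rate strictly between two critical rates other than the conditional mutual information rate. The prefactor is $n^{-1/2}$ or $n^{-1/(2\alpha)}$, and an explicit criterion decides which. The results hold for every conditional measure obtained by minimising over one factor of the Markov chain. For arbitrary sources the biconjugate formula survives, but it can be strictly below the exponent, even for a 1-dependent source.

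## I. Introduction

Sibson's α-Mutual Information has several conditional versions, according to which factor of the Markov chain $X-Z-Y$ is optimised. Esposito, Wu and Gastpar [1] introduced
$$I^Z_\alpha(X,Y|Z)=\min_{Q_Z}D_\alpha(P_{XYZ}\|Q_ZP_{X|Z}P_{Y|Z})$$
and related it to testing $P_{XYZ}^{\otimes n}$ against $(Q_ZP_{X|Z}P_{Y|Z})^{\otimes n}$ with $Q_Z$ unknown. They proved a strong converse bound [1, Thm. 5] and, following [2], identified the biconjugate of the error exponent [1, Thm. 6].

More is known for i.i.d. sources. Tomamichel and Hayashi [3] give exact exponents for an axiomatically described family of composite alternatives. Vera-Sigüenza and Esposito [4, Prop. 2] obtain the prefactor $n^{-1/(2\alpha)}$ below the threshold rate, for i.i.d. samples from compact convex classes with full support. With memory, exponents are known for simple hypotheses with a factorisation property [5], [6], and for composite hypotheses closed under tensor products [7]. Conditional Rényi measures of Markov chains are treated in [8] under assumptions that exclude hidden memory.

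In this work the source may have hidden memory, and the unknown factor may have any structure. Our main result is Theorem 2. For non-degenerate quasi-Bernoulli sources on finite alphabets, it gives the exact order of the optimal error probability ($\alpha<1$) or success probability ($\alpha>1$) at the rate associated with $\alpha$. It covers $I_\alpha^Z$ and the other single-factor definitions suggested in [1]. Corollary 1 then removes the biconjugate from [1, Thm. 6] and shows that the exponent of [1, Thm. 5] is exact, for all quasi-Bernoulli sources. Sec. IV-B shows what remains true for arbitrary sources.

We use a change of measure as in [9], and we calibrate tests separately for each value of the free variable as in [10]. The two prefactors are analogous to those of singular and non-singular channels in [11]. The main new tool is a *conditional* anti-concentration inequality (Sec. III-B). It needs neither a Markov property nor a mixing rate.

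## II. Background and definitions

All alphabets are finite and logarithms are natural. The conjugate of $f$ is $f^\star(\lambda)=\sup_x(\lambda x-f(x))$. Rényi's divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}$, extended by continuity to $\alpha=1$.

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that do not depend on the block length, the word or the test. Asymptotic estimates are meant for all large $n$.

**Definition 1.** A positive function $f$ on words, with $f(\emptyset)=1$, is *quasi-multiplicative* if for some $K$ and all words $u,v$,
$$K^{-1}f(u)f(v)\le f(uv)\le Kf(u)f(v).$$
A real function $F$ with $F(\emptyset)=0$ is *almost additive* with constant $\Delta$ if $|F(uv)-F(u)-F(v)|\le\Delta$ for all $u,v$, and $|F|\le\Delta$ on letters.

**Definition 2.** A *source* is a sequence of pmfs $P_n$ on words of length $n$. It is *quasi-Bernoulli* if $P_n$ has support $\mathcal U^n$ for a fixed set $\mathcal U$ of letters, and $P$ is quasi-multiplicative on words over $\mathcal U$.

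Every i.i.d. source is quasi-Bernoulli. So is every stationary finite-state hidden Markov source with a positive transition matrix and arbitrary emission laws.

Quasi-multiplicativity is preserved by products, by real powers, and by summation over the fibres of a letter-by-letter map. It therefore passes to marginals and conditionals. We also use Fekete's lemma in the following form: if $|x_{n+m}-x_n-x_m|\le\Delta$ for all $n,m$, then $|x_n-nx|\le\Delta$ for some $x$.

The next fact is standard (cf. [12]).

**Lemma 1.** *If $(\mu_n)$ is quasi-Bernoulli with constant $K$, some stationary process has block laws within a factor $K^2$ of $\mu_n$. It inherits every letter-by-letter symmetry of $(\mu_n)$.*

*Proof.* Under $\mu_N$, the law of any $n$ consecutive letters is within a factor $K^2$ of $\mu_n$. Average over their position, and let $N\to\infty$ along a subsequence on which the averages converge for every $n$. ∎

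**Definition 3.** Let $\pi$ be a letter-by-letter map. A function $F$ *varies given $\pi$* if $F(u)-F(u')$ is unbounded over pairs of words of equal length with $\pi(u)=\pi(u')$. When $\pi$ is constant, we simply say that $F$ *varies*.

## III. Definition

### A. A common form

Let $P$ be a source with letters in $\mathcal X\times\mathcal Y\times\mathcal Z$. All variables below are blocks of length $n$. Write the Markov law $P_ZP_{X|Z}P_{Y|Z}$ as $P_AP_{B|A}W_{C|AB}$ in one of the following ways.

| Free factor | $A$ | $B$ | $C$ | $W$ |
|---|---|---|---|---|
| $Q_Z$ | constant | $Z$ | $(X,Y)$ | $P_{X\mid Z}P_{Y\mid Z}$ |
| $Q_{Y\mid Z}$ | $Z$ | $Y$ | $X$ | $P_{X\mid Z}$ |
| $Q_Y$ | constant | $Y$ | $(X,Z)$ | $P_{Z\mid Y}P_{X\mid Z}$ |
| $Q_{Z\mid Y}$ | $Y$ | $Z$ | $X$ | $P_{X\mid Z}$ |

Up to exchanging $X$ and $Y$, these are all the ways to free one factor in the three factorisations listed in [1, Sec. III-A]. We fix one row for the rest of the paper.

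**Definition 4.** $I^{(n)}_\alpha=\min_{Q_{B|A}}D_\alpha(P_n\|P_AQ_{B|A}W)$.

The first row gives $I_\alpha^Z(X^n,Y^n|Z^n)$. The second gives the measure $I_\alpha^{Y|Z}$ of [3], which is Sibson's unconditional measure when $Z$ is constant.

For $u=(a,b,c)$ in the support of $P_n$, let
$$\imath(u)=\log\frac{P(c|a,b)}{W(c|a,b)}=\log\frac{P(x,y|z)}{P(x|z)P(y|z)}.$$
Throughout, $t=1/\alpha$. With all sums restricted to the support, put
$$G(a,b)=\sum_cW(c|a,b)e^{\alpha\imath(u)},\quad N(a)=\sum_bP(b|a)G(a,b)^t,\quad M_n=\sum_aP(a)N(a)^\alpha .$$
Define a tilted pmf $\mu$ by
$$\mu(a)=\frac{P(a)N(a)^\alpha}{M_n},\quad \mu(b|a)=\frac{P(b|a)G(a,b)^t}{N(a)},\quad \mu(c|a,b)=\frac{W(c|a,b)e^{\alpha\imath(u)}}{G(a,b)} .$$

Apply Sibson's identity [13] for each $a$. The minimiser in Definition 4 is $Q^\star_\alpha(b|a)=\mu(b|a)$, and
$$\psi_n(t):=t\log M_n=(1-t)I_\alpha^{(n)}.$$
Finally, let
$$L(u)=\alpha\imath(u)-\log G(a,b)+\alpha\log N(a)-\log M_n. \tag{1}$$
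Substitution gives, for any source,
$$P(a)W(c|a,b)=\mu(a)\mu(c|a,b)e^{-L(u)},\qquad P(u)=e^{\psi_n(t)}\mu(u)e^{(t-1)L(u)}. \tag{2}$$

### B. A conditional anti-concentration inequality

In this subsection $\mu$ and $L$ are general. Every cut of a word costs a constant factor, so we cannot compare $\mu$ with a product over many blocks. We use running maxima instead, for which one cut at a time suffices. The arguments adapt three classical devices for independent summands: decomposition at the maximum [14, Ch. XII], Hoffmann-Jørgensen's inequality [15], and the counting of newly visited points [16].

**Lemma 2.** *Let $\nu$ be a stationary quasi-Bernoulli process with constant $K$, and let $F$ be almost additive with constant $\Delta$. Suppose that a letter-by-letter involution preserves $\nu$ and changes the sign of $F$. Let $H(w)$ be the maximum of $|F|$ over the contiguous subwords of $w$. For $w$ of length $n$:*

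1. *$\mathbb EH^q\lesssim n^{q/2}$ for $q\ge1$, with a constant depending only on $q,K,\Delta$;*
2. *if $F$ is unbounded, $\mathbb EH\gtrsim\sqrt n$.*

*Proof.* Let $f(w)$ be the maximum of $F$ over the prefixes of $w$, and $g(w)$ the maximum of $-F$ over its suffixes. The empty word is included in both. Let $f_n,g_n$ be their means at length $n$.

Let $\partial f(u)$ be the increase of $f$ due to the last letter of $u$, and $\partial g(v)$ the increase of $g$ due to the first letter of $v$. Both lie in $[0,2\Delta]$. By stationarity, their means over the lengths $1,\dots,n$ add up to $f_n$ and $g_n$.

The quantity $H-\Delta$ is at most twice the maximum of $|F|$ over prefixes, and likewise over suffixes. By symmetry,
$$\mathbb EH\le4\min(f_n,g_n)+\Delta. \tag{3}$$

*Part 1.* Suppose $w=uv$ and $\partial f(u)\partial g(v)>0$. Then $F(u)=f(u)$, and $v$ minimises $F$ among its suffixes. If $w=u'v'$ with $u'$ longer than $u$, then
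$$F(u')\le F(w)-F(v')+\Delta\le F(w)-F(v)+\Delta\le F(u)+2\Delta .$$
Hence $f(u)\ge f(w)-2\Delta$. The increments $\partial f(u)$ at such cuts therefore total at most $4\Delta$, and
$$\sum_{uv=w}\partial f(u)\,\partial g(v)\le8\Delta^2 .$$
Taking expectations and summing over lengths up to $2n$ gives $f_ng_n\le16K\Delta^2n$. By (3), $\mathbb EH\lesssim\sqrt n$.

For $x,y\ge0$, cut $w$ after the shortest prefix on which $H>x$. If $H(w)>x+y+3\Delta$, the remaining suffix has $H>y$. Thus
$$\nu(H>x+y+3\Delta)\le K\,\nu(H>x)\,\nu(H>y).$$
Choose $x\asymp\sqrt n$ with $K\nu(H>x)\le1/2$ and iterate. This gives exponential tails for $H/\sqrt n$, and hence all the moment bounds.

*Part 2.* Let $p_i^-$ be the probability that $F(u)=f(u)$ at length $i$. Let $p_j^+$ be the probability that $-F(v)\ge g(v)-2\Delta$ at length $j$. Cutting any word at a prefix that maximises $F$ produces such a pair $u,v$. Hence $1\le K\sum_{i+j=k}p_i^-p_j^+$ for every $k$, and so
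$$n\le K\Big(\sum_{i\le n}p_i^-\Big)\Big(\sum_{j\le n}p_j^+\Big).$$

Fix a word $w_0$, of length $m$ say, with $F(w_0)\ge3\Delta+1$. Appending $w_0$ to such a $u$ raises $f$ by at least 1. Prepending the image of $w_0$ under the involution to such a $v$ raises $g$ by at least 1. Therefore $p_i^-\lesssim f_{i+m}-f_i$ and $p_j^+\lesssim g_{j+m}-g_j$. Both sums telescope, and we obtain $n\lesssim(\mathbb EH+1)^2$. ∎

**Theorem 1.** *Let $\mu$ be quasi-Bernoulli with constant $K$, and let $L$ be almost additive with constant $\Delta$. There is a real $r$ such that the following hold at length $n$.*

*(a) $\mathbb E|L-nr|^q\lesssim n^{q/2}$ for $q\ge1$, with a constant depending only on $q,K,\Delta$.*

*(b) Let $\kappa(s)=\sup_y\mu(L\in[y,y+1]\mid\pi(u)=s)$. If $L$ varies given $\pi$, then*
$$\mathbb E\,\kappa(\pi(u))^q\lesssim n^{-q/2}\qquad\text{for every }q>0 .$$

*(c) If $L$ varies, there is $d\ge1$ such that $\mu(|L-nr-y|\le d)\gtrsim n^{-1/2}$, uniformly in $|y|\le\sqrt n$.*

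*Proof.* The claims are unaffected when $\mu$ changes by a bounded factor. By Lemma 1 we may assume that $\mu$ is stationary. Fekete's lemma gives $r$ with $|\mathbb EL-nr|\le\Delta$.

Draw $s$ from the law of $\pi(u)$, and then draw two conditionally independent words $u_1,u_2$ from $\mu(\cdot|s)$. The law of $w=(u_1,u_2)$ is quasi-Bernoulli over the pairs of letters with equal image. The function $F(w)=L(u_1)-L(u_2)$ is almost additive, and swapping the two words changes its sign. By Lemma 1, the conclusions of Lemma 2 hold for $w$. We keep the notation $H,g,\partial g$.

*(a)* Take $\pi$ constant. Jensen's inequality gives $\mathbb E|L-\mathbb EL|^q\le\mathbb EH^q$.

*(b)* Let $\zeta_s$ be the pmf of $\lfloor L\rfloor$ given $s$, and let $\chi(s)=\|\zeta_s\|_2^2\le1$. For $s=s's''$,
$$\zeta_s(j)\lesssim\sum_{|i|\le\Delta+2}(\zeta_{s'}*\zeta_{s''})(j+i).$$
Young's convolution inequality yields
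$$\chi(s)\lesssim\min\{\chi(s'),\chi(s'')\},\qquad \kappa(s)\lesssim\sqrt{\chi(s')\chi(s'')}. \tag{4}$$

We claim that every pair word $w$ satisfies
$$\sum_{uv=w,\ v\ne\emptyset}\mathbb 1\{|F(u)|\le1\}\,\partial g(v)\lesssim1. \tag{5}$$
In a non-zero term, $g(v)=-F(v)$ is within a bounded distance of $-F(w)$. The terms are thus bounded increments of a monotone sequence, and all of them end in one interval of bounded length. This proves (5).

Now condition on $s$, and let $s=s's''$ be the cut corresponding to $w=uv$. The conditional law of $(u,v)$ is within a constant factor of the product of the pair laws given $s'$ and given $s''$. Under the first of these, $|F(u)|\le1$ has probability at least $\chi(s')\gtrsim\chi(s)$. So each term of (5) has conditional mean $\gtrsim\chi(s)\mathbb E[\partial g(v)|s]$. Summing over the cuts gives $\chi(s)\mathbb E[g|s]\lesssim1$.

Put $h(s)=\mathbb E[H|s]$. The swap preserves the conditional law, so (3) also holds given $s$. Therefore
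$$\chi(s)\lesssim\frac1{1+h(s)}. \tag{6}$$

Since $L$ varies given $\pi$, the function $F$ is unbounded. At length $m$, Lemma 2 gives $\mathbb Eh\gtrsim\sqrt m$ and $\mathbb Eh^2\lesssim m$. By (6) and the Paley–Zygmund inequality, there are $K_1,\eta>0$ such that a block of length $m$ has $\chi\le K_1/\sqrt m$ with probability at least $\eta$. Call such a block *good*. After enlarging $K_1$, this holds for all $m\ge1$. Given all earlier letters of $s$, a block is still good with probability at least $\eta/K$.

For $1\le j\le n$, the word $s$ contains $j$ disjoint blocks of length $\lfloor n/j\rfloor$. If one of them is good, two applications of (4) give $\chi(s)\le K_2\sqrt{j/n}$, with a constant $K_2\ge1$. Hence
$$\mu\big(\sqrt n\,\chi>K_2\sqrt j\big)\le(1-\eta/K)^j .$$
This is trivially true for $j>n$ as well. Thus $\mathbb E\chi^q\lesssim n^{-q/2}$. To conclude, cut $s$ in the middle and use (4) with the Cauchy–Schwarz inequality.

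*(c)* We use the following local limit theorem [17, Thm. 1.1]. Take $k$ i.i.d. variables with mean 0, variance 1, density at most $M$ and third absolute moment $\beta_3$. Their sum divided by $\sqrt k$ has a density within $K_0M^2\beta_3/\sqrt k$ of the standard normal density $\varphi$, where $K_0$ is absolute.

Let $\xi$ be $L-\mathbb EL$ at length $m$, plus an independent variable uniform on $[-\frac12,\frac12]$. By (b) with $\pi$ constant, its density is $\lesssim m^{-1/2}$. This forces its variance $\sigma^2$ to be $\gtrsim m$. By (a), $\sigma^2\lesssim m$ and $\mathbb E|\xi|^3\lesssim m^{3/2}$. So the sum of $k$ independent copies of $\xi$ has density at least
$$\frac1{\sigma\sqrt k}\Big(\varphi\Big(\frac y{\sigma\sqrt k}\Big)-\frac{K_3}{\sqrt k}\Big)$$
at $y$, where $K_3$ is independent of $k$ and $m$.

Take $m=\lfloor n/k\rfloor\ge1$. Then $\sigma\sqrt k\asymp\sqrt n$, with constants independent of $k$. For a fixed large $k$, the density is therefore $\gtrsim n^{-1/2}$ on $|y|\le\sqrt n+1$. Under $\mu$, the law of the first $k$ blocks is at least $K^{-k}$ times the product law. Moreover, $L-nr$ differs from the sum of the corresponding $\xi$'s by a bounded amount. This proves (c). ∎

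### C. The information rate

We return to the $\mu$ and $L$ of Sec. III-A. For a single quasi-Bernoulli measure, a differentiability result analogous to the next one is due to Heurteaux [12].

**Lemma 3.** *For a quasi-Bernoulli source, $\psi_n(t)=n\psi(t)+O(1)$ for each $t>0$, where $\psi$ is convex and continuously differentiable. Theorem 1 applies to $(\mu,L)$ with $r=-\psi'(t)$.*

*Proof.* By the closure properties in Sec. II, $W$, $G$, $N$, $M_n$ and $\mu$ are quasi-multiplicative, and $L$ is almost additive. The constants are locally uniform in $t$. Fekete's lemma gives $\psi$.

For positive weights $w_i$, the map $(t,x)\mapsto t\log\sum_iw_ie^{x_i/t}$ is jointly convex and increasing in $x$. It follows in turn that $t\log G$, $\log N$ and $\psi_n$ are convex in $t$.

Differentiation gives $\frac{d}{dt}\log N(a)=\mathbb E_\mu[\log G-\alpha\imath\,|\,a]$, and then $\psi_n'(t)=-\mathbb E_\mu L$. By Theorem 1(a), $\psi_n'/n\to-r$ locally uniformly. Hence $\psi$ is continuously differentiable, with $\psi'=-r$. ∎

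We may now define
$$\bar I_\alpha=\lim_n\frac1nI^{(n)}_\alpha,\qquad R(\alpha)=-\psi'(1/\alpha),\qquad E(\alpha)=\frac{1-\alpha}\alpha\big(\bar I_\alpha-R(\alpha)\big).$$
The function $R(\cdot)$ is continuous and non-decreasing, and
$$R(1)=\bar I_1=\lim_n\frac1nI(X^n;Y^n|Z^n).$$
Its limits $R_0$ and $R_\infty$ at $0$ and $\infty$ are the *critical rates*. Every rate in $(R_0,R_\infty)$ other than $\bar I_1$ equals $R(\alpha)$ for some $\alpha\ne1$.

### D. Discussion on the three levels

The prefactor will be decided by the last of the variables $A,B,C$ on which $\imath$ substantially depends.

**Definition 5.** A quasi-Bernoulli source is

- of *level C* if $\imath$ varies given $(A,B)$;
- of *level B* if $\imath$ varies given $A$, but not given $(A,B)$;
- of *level A* if $\imath$ varies, but not given $A$;
- *degenerate* if $\imath$ does not vary.

For i.i.d. sources these are single-letter conditions. An i.i.d. source with full support and $I(X;Y|Z)>0$ is of level C.

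For the other two levels, take i.i.d. letters in which $Z$ is a fair bit, $X=Y=0$ if $Z=0$, and $X=Y$ is a fair bit if $Z=1$. Then $\imath=\sum_iz_i\log2$. This source is of level B for $I_\alpha^Z$ and of level A for $I_\alpha^{Y|Z}$.

**Lemma 4.** *For every $\alpha>0$, replacing $\imath$ by $L$ in Definition 5 does not change the level. A degenerate source has $R_0=R_\infty$.*

*Proof.* By (1), $L-\alpha\imath$ is a function of $(a,b)$. This settles level C.

If $\imath$ does not vary given $(A,B)$, then $G=\sum_cP(c|a,b)e^{(\alpha-1)\imath}\asymp e^{(\alpha-1)\imath(u)}$. Hence $L=\imath+\alpha\log N(a)-\log M_n+O(1)$, which settles level B.

If $\imath$ does not vary given $A$, then also $N\asymp e^{(1-t)\imath(u)}$. Hence $L=\alpha\imath-\log M_n+O(1)$, which settles the remaining cases. In the degenerate case $\psi_n(t)=(1-t)\imath(u)+O(1)$ for any $u$, so $\psi$ is affine. ∎

## IV. Operational Meaning

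Having observed a block of length $n$, we decide between two hypotheses:

0. the block has law $P_n$;
1. the block has law $P_AQ_{B|A}W$ for some kernel $Q$ in a class $\mathcal Q_n$.

A test accepts hypothesis 0 with probability $T(u)$. Its Type-1 error is $\mathbb E_P[1-T]$. Its Type-2 error is the supremum of the acceptance probability under hypothesis 1. Let $\varepsilon_n(\beta)$ be the least Type-1 error among tests with Type-2 error at most $\beta$. We may assume that $T=0$ outside the support of $P_n$.

The *full* class consists of all kernels on blocks. A sequence of classes is *rich* if, for every $\alpha$, it contains kernels $Q\gtrsim Q_\alpha^\star$. For a quasi-Bernoulli source, the kernels induced by stationary processes form a rich class, by Lemma 1. For an i.i.d. source $Q_\alpha^\star$ is a product, so the i.i.d. alternatives of [1] form a rich class.

**Theorem 2.** *Let the source be quasi-Bernoulli and non-degenerate. Let $\alpha\in(0,\infty)\setminus\{1\}$ and $R=R(\alpha)$. Put $\delta_n=\varepsilon_n(e^{-nR})$ if $\alpha<1$, and $\delta_n=1-\varepsilon_n(e^{-nR})$ if $\alpha>1$. For the full class,*
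$$\delta_n\asymp\begin{cases}n^{-1/(2\alpha)}\,e^{-nE(\alpha)}&\text{at levels A and C},\\[2pt] n^{-1/2}\,e^{-nE(\alpha)}&\text{at level B},\end{cases}$$
*and deterministic tests attain these orders. For any rich class, the estimate at levels A and C is unchanged, while at level B $\delta_n$ lies between the two expressions, up to constants.*

*Proof.* Let $\Lambda=L-nR$, and take all expectations under $\mu$. By (2), a test has Type-2 error at most $e^{-nR}$ against the full class exactly when
$$\mathbb E\tau\le1,\qquad\text{where }\ \tau(a)=\max_b\mathbb E[Te^{-\Lambda}\mid a,b]. \tag{7}$$
A test that is admissible for a rich class satisfies
$$\mathbb E[Te^{-\Lambda}]\lesssim1. \tag{8}$$
By (2) and Lemma 3, $P(u)\asymp e^{-nE(\alpha)}\mu(u)e^{(t-1)\Lambda(u)}$. We must therefore

- minimise $V=\mathbb E[(1-T)e^{(t-1)\Lambda}]$ when $t>1$;
- maximise $V=\mathbb E[Te^{(t-1)\Lambda}]$ when $t<1$.

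If every unit interval contains $\Lambda$ with probability at most $\kappa$, a geometric series gives, for fixed $\theta>0$,
$$\mathbb E[e^{-\theta\Lambda};\Lambda>\gamma]\lesssim\kappa e^{-\theta\gamma},\qquad \mathbb E[e^{\theta\Lambda};\Lambda\le\gamma]\lesssim\kappa e^{\theta\gamma}. \tag{9}$$
By Lemma 4 and Theorem 1(b), this holds with $\kappa\lesssim n^{-1/2}$. We will also use (9) conditionally.

Let $J(y)=\{|\Lambda-y|\le d\}$. By Theorem 1(c), $\mu(J(y))\gtrsim n^{-1/2}$ for $|y|\le\sqrt n$. Write $\gamma_n=-\frac12\log n$. In each step below, $D$ is a large constant, and the implied constants do not depend on $D$ until it has been fixed.

*Step 1: converse for rich classes, at every level.* Let $t>1$ and $J=J(\gamma_n-D)$. By (8), $\mathbb E[T;J]\lesssim e^{-D}n^{-1/2}$, which is at most $\mu(J)/2$ for large $D$. Hence
$$V\gtrsim e^{(t-1)\gamma_n}n^{-1/2}=n^{-t/2}.$$
For $t<1$, (8) and (9) give
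$$V\le\mathbb E[e^{(t-1)\Lambda};\Lambda>\gamma_n]+e^{t\gamma_n}\mathbb E[Te^{-\Lambda}]\lesssim n^{-t/2}.$$

*Step 2: achievability at levels A and B.* Take $T=\mathbb 1\{\Lambda>\gamma\}$.

At level B let $\gamma=0$, so that $\tau\le1$.

At level A let $\gamma=\gamma_n+D$. Here $\Lambda$ is a function of $a$ up to a bounded error, so
$$\mathbb E\tau\lesssim\mathbb E[e^{-\Lambda};\Lambda>\gamma-O(1)]\lesssim e^{-D}.$$
Thus (7) holds for large $D$.

In both cases, (9) gives $V\lesssim e^{(t-1)\gamma}n^{-1/2}$ when $t>1$. When $t<1$, restricting to $J(\gamma+d+1)$ gives $V\gtrsim e^{(t-1)\gamma}n^{-1/2}$. These are the claimed orders.

*Step 3: achievability at level C.* Let $\kappa=\kappa(a,b)$ be the conditional concentration of $L$ given $(a,b)$. By Lemma 4, Theorem 1(b) applies to it.

For $t>1$, take $T=\mathbb 1\{\Lambda>\log\kappa(a,b)+D\}$. The conditional form of (9) gives $\mathbb E[Te^{-\Lambda}|a,b]\lesssim e^{-D}$ for every $(a,b)$. So (7) holds for large $D$. Using (9) conditionally once more,
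$$V\lesssim\mathbb E\kappa^t\lesssim n^{-t/2}.$$

For $t<1$, let $T$ be the indicator of $J(\gamma_n+D)\cap\{\kappa\le e^{D/2}n^{-1/2}\}$. Then $\mathbb E[Te^{-\Lambda}|a,b]\lesssim e^{-D/2}$ for every $(a,b)$. The discarded part of $J(\gamma_n+D)$ has probability
$$\lesssim\mathbb E[\kappa;\kappa>e^{D/2}n^{-1/2}]\le\sqrt n\,e^{-D/2}\,\mathbb E\kappa^2\lesssim e^{-D/2}n^{-1/2}.$$
For large $D$, (7) therefore holds and $\mathbb ET\gtrsim n^{-1/2}$. Hence $V\gtrsim n^{-t/2}$.

*Step 4: converse for the full class at level B.* Now let $\kappa=\kappa(a)$ be the conditional concentration of $L$ given $a$. Theorem 1(b) applies again. Let $T$ satisfy (7).

For each $b$,
$$\mathbb E[T;J(y)\mid a,b]\le\min\{1,\tau(a)e^{y+d}\}.$$
The left side vanishes unless the fibre over $(a,b)$ meets $J(y)$. In that case $|\Lambda-y|$ is bounded on the whole fibre, by Lemma 4. Such $b$ therefore have conditional probability $\lesssim\kappa(a)$, and for every real $y$,
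$$\mathbb E[T;J(y)\mid a]\lesssim\kappa(a)\min\{1,\tau(a)e^y\}. \tag{10}$$

Let $t>1$. Using $\min\{1,x\}\le\sqrt x$ and the Cauchy–Schwarz inequality,
$$\mathbb E[T;J(-D)]\lesssim e^{-D/2}(\mathbb E\kappa^2\,\mathbb E\tau)^{1/2}\lesssim e^{-D/2}n^{-1/2}.$$
For large $D$ this is at most $\mu(J(-D))/2$. Hence $V\gtrsim n^{-1/2}$.

Let $t<1$. Sum (10) over the integers $y$ with weights $e^{(t-1)y}$, and apply Hölder's inequality:
$$V\lesssim\mathbb E[\kappa\,\tau^{1-t}]\le(\mathbb E\kappa^{1/t})^t(\mathbb E\tau)^{1-t}\lesssim n^{-1/2}.$$

Finally, the tests of Steps 2 and 3 are admissible for every class. Together with Step 1, they give the statements about rich classes. ∎

### A. Error exponents

As in [1], [2], call $(E_P,E_Q)$ *achievable* if some sequence of tests has lower Type-1 and Type-2 exponents strictly larger than $E_P$ and $E_Q$. Let $E_P(E_Q)$ and $E_Q(E_P)$ be the corresponding suprema. In particular,
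$$E_P(E_Q)=\sup_{R>E_Q}\liminf_n e_n(R),\qquad e_n(R)=-\tfrac1n\log\varepsilon_n(e^{-nR}). \tag{11}$$

**Corollary 1.** *For every quasi-Bernoulli source and every rich class,*
$$E_P(E_Q)=\sup_{\alpha\in(0,1]}\frac{1-\alpha}\alpha(\bar I_\alpha-E_Q),\qquad E_Q\in\mathbb R, \tag{12}$$
$$E_Q(E_P)=\sup_{\alpha\in(0,1)}\Big(\bar I_\alpha-\frac\alpha{1-\alpha}E_P\Big),\qquad E_P\ge0, \tag{13}$$
$$\lim_n-\frac1n\log\big(1-\varepsilon_n(e^{-nR})\big)=\sup_{\alpha\ge1}\frac{\alpha-1}\alpha(R-\bar I_\alpha),\qquad R\in\mathbb R. \tag{14}$$
*Deterministic tests suffice for (12) and (13).*

*Proof.* Let $\Phi(R)$ and $\Psi(R)$ be the suprema of $(1-t)R-\psi(t)$ over $t\ge1$ and over $0<t\le1$. These are the right sides of (12) and (14).

For $t>1$, the test $\mathbb 1\{L>\log(1/\beta)\}$ and (2) give, for any source,
$$\varepsilon_n(\beta)\le e^{\psi_n(t)}\beta^{1-t}. \tag{15}$$
For $t<1$, (2) and Jensen's inequality give $1-\varepsilon_n(\beta)\lesssim e^{\psi_n(t)}\beta^{1-t}$, as in [1, Thm. 5]. So the error and success exponents are at least $\Phi$ and $\Psi$. We now match these bounds.

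- For $R>\bar I_1=-\psi'(1)$ we have $\Psi>0$. Hence $\varepsilon_n\to1$, and the error exponent is $0=\Phi$.
- For $R<\bar I_1$ we have $\Phi>0$. Hence the success exponent is $0=\Psi$.
- For $R<R_0$ we have $\Phi=\infty$.
- Theorem 2 gives the error exponent on $(R_0,\bar I_1)$ and the success exponent on $(\bar I_1,R_\infty)$.

Thus $e_n(R)\to\Phi(R)$ outside $\{R_0,\bar I_1\}$. The function $\Phi$ is non-increasing and lower semicontinuous, hence right-continuous, so (11) gives (12). A pair is then achievable exactly when $E_P<\Phi(E_Q)$, and solving for $E_Q$ gives (13).

It remains to prove (14) for $R=\bar I_1$ and for $R\ge R_\infty$. Multiplying a test by $e^{-n(R-R')}$ shows that, for $R'<R$,
$$1-\varepsilon_n(e^{-nR})\ge e^{-n(R-R')}\big(1-\varepsilon_n(e^{-nR'})\big).$$
Let $R'\uparrow\min(R,R_\infty)$, and use the fact that $\Psi$ has slope 1 on $[R_\infty,\infty)$. ∎

**Remark 1.** For an i.i.d. source and the first row of the table, $\bar I_\alpha=I_\alpha^Z(X,Y|Z)$. Then (12) says that $E_P=E_P^{\star\star}$ in the problem of [1], in agreement with the i.i.d. theory of [3].

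### B. Arbitrary sources

The biconjugate formula needs no assumption on the memory of the source. It follows from a two-sided bound that holds at every block length.

**Theorem 3.** *Consider any source and the full class. Let $\rho>0$, $\alpha=1/(1+\rho)$ and $\Gamma_n=\sup_{0<\beta\le1}\beta^\rho\varepsilon_n(\beta)$. For every $n$,*
$$\Gamma_n\le e^{-\rho I_\alpha^{(n)}}\le\Gamma_n\Big(1+\frac2\rho\log\frac1{\Gamma_n}\Big)^{1+\rho}. \tag{16}$$
*Consequently,*
$$E_P^{\star\star}(E_Q)=\sup_{\alpha\in(0,1]}\frac{1-\alpha}\alpha\Big(\liminf_n\frac1nI_\alpha^{(n)}-E_Q\Big).$$

*Proof.* The first inequality is (15).

For the second, let $\ell_{ab}$ be the non-increasing rearrangement on $(0,1)$ of $P(c|a,b)/W(c|a,b)$ under $W(\cdot|a,b)$. Put $\ell_a=\sum_bP(b|a)\ell_{ab}$. Let $\ell$ be the non-increasing rearrangement of $(a,x)\mapsto\ell_a(x)$ under the product of $P_A$ and Lebesgue measure. Then $\int_0^1\ell=1$.

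For a test $T$, let $\beta_a=\max_b\sum_cW(c|a,b)T(a,b,c)$. Its Type-2 error is $\sum_aP(a)\beta_a$. By the Neyman–Pearson lemma, $\mathbb E_PT\le\sum_aP(a)\int_0^{\beta_a}\ell_a$. Therefore $\varepsilon_n(\beta)\ge\int_\beta^1\ell$, and
$$\ell(x)\le\frac2x\,\varepsilon_n(x/2)\le\Gamma_n(2/x)^{1+\rho}.$$
In particular $0<\Gamma_n\le1$.

The reverse Minkowski inequality gives $N(a)=\sum_bP(b|a)\|\ell_{ab}\|_\alpha\le\|\ell_a\|_\alpha$. Hence $M_n\le\int_0^1\ell^\alpha$. Split this integral at $x_0=\Gamma_n^{1/\rho}$, and use Hölder's inequality on $(0,x_0)$:
$$M_n\le x_0^{1-\alpha}+2\Gamma_n^\alpha\log\frac1{x_0}=\Gamma_n^\alpha\Big(1+\frac2\rho\log\frac1{\Gamma_n}\Big).$$
Since $M_n^{1+\rho}=e^{-\rho I_\alpha^{(n)}}$, this proves (16).

We have $I^{(n)}_\alpha\le I(X^n;Y^n|Z^n)\le n\log|\mathcal X|$. So (16) implies
$$\inf_{R\ge0}\big(\rho R+e_n(R)\big)=\frac\rho nI_\alpha^{(n)}+o(1).$$
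The near-minimisers are bounded, and each $e_n$ is non-increasing. Take a subsequence that realises the lower limit and along which the near-minimisers converge. Evaluating just to the right of their limit shows that $\liminf_n$ commutes with $\inf_R$. By (11),
$$E_P^\star(-\rho)=-\rho\liminf_n\tfrac1nI_\alpha^{(n)}.$$

Since $E_P=\infty$ on negative arguments, letting $\rho\downarrow0$ shows that $\inf E_P=0$. Hence $E_P^\star(0)=0$. As $E_P$ is non-increasing, $E_P^\star(\lambda)=\infty$ for $\lambda>0$. Conjugating again completes the proof. ∎

In this generality the biconjugate cannot be removed, even if past and future are independent across a gap of one letter.

**Theorem 4.** *For $I_\alpha^Z$ and the full class, there is a stationary 1-dependent hidden Markov source such that, for $0<E_Q<\log2$,*
$$E_P(E_Q)=\log4>\log4-2E_Q=E_P^{\star\star}(E_Q).$$

*Proof.* Let $S_0,S_1,\dots$ be independent fair bits, and let $Z_i=S_i-S_{i-1}$. Given these bits, draw the pairs $(X_i,Y_i)$ independently from $V_{S_i}$. Here $V_1$ is uniform on $\{(0,0),(1,1)\}$. The law $V_0$ gives mass $1/8$ to each point of $\{0,1\}^2$ and mass $1/2$ to $(2,2)$. On its support, each of these laws is twice the product of its marginals.

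Any block $z\ne0^n$ determines the bits. So $\imath=n\log2$ there, and the conditional support has $W$-mass $2^{-n}$. Since $P(Z^n=0^n)=2^{-n}$, we get $\varepsilon_n(e^{-nR})\to1$ for $R>\log2$.

Given $z=0^n$, the law of $(x,y)$ is $\frac12(V_0^{\otimes n}+V_1^{\otimes n})$. At each point of $\Omega=(\{0,1\}^2)^n$ this law is at least $8^{-n}/2$, while $4^{-n}/4\le W\le4^{-n}$. A test with Type-2 error at most $1/8$ therefore has $\sum_\Omega T\le4^n/2$ at $z=0^n$. Its Type-1 error is at least $4^{-n}/4$.

Conversely, accept the whole support except the points with $z=0^n$, $(x,y)\in\Omega$ and $x\ne y$. The Type-1 error is at most $4^{-n}$. At $z=0^n$, the diagonal of $\Omega$ has $W$-mass at most $2^{-n}$. At every other accepted point with $z=0^n$, both $x$ and $y$ contain a 2, so $W=2^{-n}V_0^{\otimes n}/4$ there. The Type-2 error is thus at most $2^{1-n}$.

It follows that $E_P$ equals $\infty$ on $(-\infty,0)$, $\log4$ on $[0,\log2)$, and $0$ on $[\log2,\infty)$. Its biconjugate is as stated. ∎

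## V. Conclusions

We have studied the tests for Markovity associated with the single-factor conditional versions of Sibson's α-Mutual Information, on finite alphabets and with an unrestricted free factor. Two conclusions follow.

1. For quasi-Bernoulli sources, the information rate gives the exact error and strong converse exponents. Strictly between the critical rates, except at $\bar I_1$, it gives the optimal error or success probability up to constants. The prefactor is $n^{-1/2}$ at level B, where the last variable to make the information density vary is the one with unknown law. Otherwise it is $n^{-1/(2\alpha)}$.
2. For arbitrary sources, the lower information rate gives the biconjugate of the error exponent, which may be strictly smaller than the exponent itself.

We have not identified the leading constants, or the polynomial order at the remaining rates.
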